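\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x_{\star}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Stopping Kaczmarz-Type Methods: A Rank Dichotomy for Consistent and Inconsistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wu [arXiv:2310.14175] asked for a stopping criterion that applies to all Kaczmarz-type methods and needs neither the exact solution nor the residual. We study criteria that guarantee the forward error on every input, and show that their cost is decided by the rank. First, for matrices of full column rank, one auxiliary Kaczmarz run certifies the iterates of any method at an additive cost of logarithmically many error halvings. No spectral information is required. Second, we prove that rank deficiency changes the complexity exponentially. A reliable randomized algorithm that keeps $S$ real numbers in memory needs more than $n^2/(128S)$ sweeps over some $n\times n$ matrix of rank $n-1$ whose nonzero singular values lie within a factor of three. With linear memory, such systems are solved to constant accuracy in $O(1)$ sweeps, but stopping reliably takes $\Theta(n)$ sweeps, as many as an exact solution. Third, we show that a rank tolerance must be paid for. If the nonzero singular values are promised to exceed $\tau$, every algorithm with $n^{2-\Omega(1)}$ bits of memory still needs $\Omega(\min\{\log(1/\tau)/\log n,\,n^{\Omega(1)}\})$ sweeps on well-conditioned systems.
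\end{abstract}

\section{Introduction}

We consider the possibly inconsistent linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
and its least-norm least-squares solution $\xs=A^\dagger b$. For consistent systems, $\xs$ can be approximated by the randomized Kaczmarz (RK) method \cite{SV} or by its greedy variant \cite{BW18}. For inconsistent systems, there are the randomized extended Kaczmarz (REK) method \cite{ZF}, the greedy randomized augmented Kaczmarz (GRAK) method \cite{BW21}, and the semi-randomized augmented methods of Li and Wu \cite{LW}. The convergence bounds of these methods involve the smallest nonzero singular value of $A$. A user rarely knows this value, so the bounds do not say when to stop.

Li and Wu \cite{LW} drew attention to this problem. They proposed to stop when two iterates $L$ steps apart are close, applied this test to full-rank and rank-deficient systems, and left the choice of $L$ open. Other criteria control the residual or the backward error \cite{Hal,JW,PP}, or bound the forward error when a lower bound on the smallest singular value is supplied \cite{EOS}. For full-rank problems there is also a statistical approach. Random vectors give probabilistic bounds on norms and condition numbers \cite{ADT,Dix,KLR}, and adjoint systems with random right-hand sides give estimates of the forward error \cite{CP,SZP}.

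On the other hand, little seems to be known about how much work a trustworthy criterion requires. Derezi\'nski, Epperly and Meyer \cite{DEM} proved that solving a system of condition number $\kappa$ to accuracy $\eps$ takes $\Omega(\kappa\log(1/\eps))$ matrix-vector products; see also \cite{Sha}. This bound is constant when $\kappa$ and $\eps$ are. The $\Omega(n^2)$ communication bounds for testing singularity \cite{LSWW,SW} give no control on the conditioning of the hard instances. None of these results excludes a criterion that is correct on all inputs and stops quickly on well-conditioned ones.

In this paper we determine when such a criterion exists. Our contributions are as follows.

First, we give two rigorous criteria for systems of full column rank. One certifies the iterates of an arbitrary method (Theorem~\ref{thm:probe}). The other makes the lagged difference of \cite{LW} rigorous for all projection methods, greedy ones included, and has no lag parameter (Theorem~\ref{thm:lag}). Both rest on the adjoint principle of \cite{CP,SZP}. What we add is a realization by Kaczmarz steps and a bound on the total cost.

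Second, and this is our main result, we prove that no such criterion exists for rank-deficient systems when the matrix is read in sweeps with small memory (Theorem~\ref{thm:main}). For $n\times n$ systems with condition number at most $3$ on the range, constant relative accuracy and $O(n)$ memory, the outcome is the following.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Task & Number of sweeps\\ \hline
Reach the accuracy, any rank & $O(1)$\\
Reach it and stop reliably, rank $n$ & $O(\log n)$\\
Reach it and stop reliably, rank $n-1$ & $\Theta(n)$\\ \hline
\end{tabular}
\end{center}
The discontinuity of $A^\dagger$ does not by itself give the last line, since an exact algorithm can detect singularity. Our proof shows that this detection cannot be done with few exchanged numbers. We use the real-number communication model studied by Abelson \cite{Abe}, Luo and Tsitsiklis \cite{LT}, and Grigoriev \cite{Gri}. The closest result we know is the $\Omega(n^2)$ bound of \cite{LT} for computing an entry of an inverse exactly. Our algorithms need only an approximate answer, may be randomized, and must be fast only on a hypersurface of singular matrices. There the Hessian of the determinant has rank at most $2n$ \cite{MR}, so the classical Hessian-rank argument gives at most a linear bound. We track instead how the null vectors can still move after each message.

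Third, we prove a quantitative lower bound for algorithms with finitely many bits of memory and a prescribed rank tolerance (Theorem~\ref{thm:bits}). To our knowledge, both lower bounds are new.

The paper is organized as follows. Section~2 reviews the criterion of \cite{LW} and fixes the model. Section~3 presents the proposed criteria. Sections~4 and~5 contain the lower bounds, and Section~6 concludes.

We write $a_i^T$ for the $i$th row of $A$, $A_{(j)}$ for its $j$th column, $\mathcal R(A)$ for its range, and $\sigma_{\min}$ for its smallest \emph{nonzero} singular value. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa=\|A\|/\sigma_{\min}$, $\kappa_F=\|A\|_F/\sigma_{\min}$. The vectors $e_1,e_2,\ldots$ are coordinate vectors. Spaces of matrices carry the Frobenius inner product.

\section{The lagged-difference criterion and the computational model}

The criterion of \cite{LW} stops as soon as
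\begin{equation}\label{eq:lise}
\mathrm{LISE}=\|x_{kL}-x_{(k-1)L}\|/L<\mathit{tol}.
\end{equation}
No fixed pair $(L,\mathit{tol})$ makes \eqref{eq:lise} safe. Take the rows $(1,0)$ and $(\cos\theta,\sin\theta)$, with $\xs=e_2$ and $x_0=0$. Whatever the selection rule, each Kaczmarz step has length at most $\sin\theta$, and the error after $L$ steps is at least $\cos^L\theta$. For small $\theta$, the test passes at once with a relative error close to one. We therefore ask for the following property.

\begin{definition}
Let $\eps,\delta\in(0,1)$. An algorithm is \emph{$(\eps,\delta)$-reliable} on a class of systems if, for each system in the class, the probability that it stops and returns $x$ with $\|x-\xs\|>\eps\|\xs\|$ is at most $\delta$. When no class is named, we mean all systems.
\end{definition}

A reliable algorithm may be slow on hard inputs, or may never stop on them. We measure its cost on well-conditioned inputs only.

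\begin{definition}\label{def:sweep}
A \emph{sweep algorithm with $S$ registers} reads the pairs $(a_i,b_i)$ in cyclic order. It computes exactly with $+,-,\times,\div,\sqrt{\ }$ and branches on signs, as in \cite{BSS}. It may use countably many real constants, which may be random but are independent of the input. Its discrete memory is unlimited, and so is its workspace while it processes one row. It carries at most $S$ real numbers from one row to the next.
\end{definition}

The cyclic Kaczmarz method is a sweep algorithm with $O(n)$ registers. So is the conjugate gradient (CG) method for the normal equations, because $A^TAq=\sum_i a_i(a_i^Tq)$ takes one sweep.

We use two known facts. For a consistent system $Mw=c$, let $w_\star$ be the solution nearest to $w_0$. The RK method, which samples rows proportionally to their squared norms, never increases $\|w_t-w_\star\|$ and satisfies \cite{SV,ZF}
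\begin{equation}\label{eq:rk}
\E\|w_t-w_\star\|^2\le\big(1-\kappa_F(M)^{-2}\big)^t\|w_0-w_\star\|^2 .
\end{equation}
For $c\in\mathcal R(A^T)$, the CG method for $A^TAq=c$, started at zero, stays in $\mathcal R(A^T)$ and reaches $q_\star=(A^TA)^\dagger c$ within $\operatorname{rank}(A)$ steps. Its standard energy-norm bound \cite{Gre} implies
\begin{equation}\label{eq:cg}
\max\left\{\frac{\|q_t-q_\star\|}{\|q_\star\|},\ \frac{\|c-A^TAq_t\|}{\|c\|}\right\}\le 2\kappa\Big(\frac{\kappa-1}{\kappa+1}\Big)^t .
\end{equation}

\section{The Proposed Stopping Criteria}

\subsection{A criterion for arbitrary iterates}

The idea is to derive from \eqref{eq:sys} one additional equation $h^T\xs=\beta$ whose normal $h$ is nearly Gaussian. The residual of that single equation then measures the forward error. Let
\begin{equation}\label{eq:hb}
h=A^Ty,\qquad \beta=b^Ty,
\end{equation}
where either \eqref{eq:sys} is consistent or $y\in\mathcal R(A)$. In both cases $y^T(b-A\xs)=0$, and hence
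\begin{equation}\label{eq:id}
h^Tx-\beta=h^T(x-\xs)\qquad\text{for all }x\in\R^n .
\end{equation}
Each of the following \emph{probes} starts from $h=0$, $\beta=0$, preserves these conditions, and drives $h$ towards a given vector $g$.

$\bullet$ \textbf{Row probe} (consistent systems). Sample $i$ with probability $\|a_i\|^2/\|A\|_F^2$. Set $\alpha=a_i^T(g-h)/\|a_i\|^2$, $h\leftarrow h+\alpha a_i$ and $\beta\leftarrow\beta+\alpha b_i$. The vector $y$ is not stored.

$\bullet$ \textbf{Column probe} (all systems). Start from $y=0$. Sample $j$ with probability $\|A_{(j)}\|^2/\|A\|_F^2$ and set $y\leftarrow y+(g_j-A_{(j)}^Ty)A_{(j)}/\|A_{(j)}\|^2$. Refresh $h$ and $\beta$ by \eqref{eq:hb} after every $n$ steps.

\begin{algorithm}\label{alg:probe}
\textbf{Stopping with a Gaussian probe}\\
\textbf{Input:} $\eps,\delta\in(0,1)$, and iterates $x_1,x_2,\ldots$ of any method, independent of the probe.\\
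\textbf{Output:} A certified approximation of $\xs$.\\
\textbf{1.} Draw $g\sim N(0,I_n)$.\\
\textbf{2.} for $j=1,2,\ldots$ do\\
\textbf{3.}\quad Set $\delta_j=\delta/(2j^2)$, and continue the probe until $\|g-h\|\le\delta_j/2$.\\
\textbf{4.}\quad If $|h^Tx_j-\beta|\le\delta_j\eps\|x_j\|/4$, stop and return $x_j$.\\
\textbf{5.} end for
\end{algorithm}

\begin{theorem}\label{thm:probe}
Algorithm~\ref{alg:probe} is $(\eps,\delta)$-reliable with the column probe, and it is $(\eps,\delta)$-reliable on consistent systems with the row probe. Suppose moreover that $A$ has full column rank, and let $J<\infty$ be the first index with
\[
\|x_J-\xs\|\le\frac{\eps\delta^2}{32J^2}\|\xs\| .
\]
Then, with probability at least $1-2\delta$, the algorithm stops at some $j\le J$ after at most
$n+\lceil\kappa_F^2\ln(16n\kappa_F^2J^4/\delta^3)\rceil$ probe steps in total.
\end{theorem}

\begin{proof}
Condition on the iterates, and put $f_j=x_j-\xs$. Since $g^Tf_j\sim N(0,\|f_j\|^2)$, the event $|g^Tf_j|<\delta_j\|f_j\|$ has probability at most $\delta_j$. As $\sum_j\delta_j<\delta$, with probability at least $1-\delta$ none of these events occurs. In that case Step~3 gives $|h^Tf_j|\ge\delta_j\|f_j\|/2$. If $\|f_j\|>\eps\|\xs\|$, then $\|x_j\|<2\|f_j\|/\eps$, so $|h^Tf_j|>\delta_j\eps\|x_j\|/4$. By \eqref{eq:id}, Step~4 rejects $x_j$. This proves reliability.

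Now let $A$ have full column rank. In the row probe, $g-h$ is the RK iterate for $Au=0$ started at $g$. In the column probe, $y$ is the RK iterate for the consistent system $A^Ty=g$. Its limit $y_\star$ satisfies $\|y_\star\|\le\|g\|/\sigma_{\min}$, and $\|g-A^Ty\|\le\|A\|\,\|y-y_\star\|$. By \eqref{eq:rk}, in both cases $\|g-A^Ty\|$ is bounded after $t$ steps by a nonincreasing quantity of mean square at most $n\kappa_F^2e^{-t/\kappa_F^2}$. By Markov's inequality, this quantity is at most $\delta_J/2$ for $t=\lceil\kappa_F^2\ln(16n\kappa_F^2J^4/\delta^3)\rceil$, except with probability $\delta$. At most $n$ further steps pass before $h$ is refreshed.

Finally, $|g^Tf_J|\le\|f_J\|/\delta$ except with probability $\delta$. Then
\[
|h^Tf_J|\le\frac{2}{\delta}\|f_J\|\le\frac{\delta_J\eps}{8}\|\xs\|\le\frac{\delta_J\eps}{4}\|x_J\|,
\]
and Step~4 accepts $x_J$.
\end{proof}

\begin{remark}
Nothing is assumed about the origin of the iterates, so the theorem covers REK, GRAK and the methods of \cite{LW}. Each test costs $O(n)$ operations, and the residual of $x_j$ is never formed. The row probe needs no pass over $A$. For methods with the rate \eqref{eq:rk}, certification adds $O(\kappa_F^2\log(\kappa_FJ/\delta))$ steps.
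\end{remark}

The same test gives the upper bounds in the table of Section~1.

\begin{corollary}\label{cor:upper}
There is an $(\eps,\delta)$-reliable sweep algorithm with $O(n)$ registers that always stops within $n+1$ sweeps. If $A$ has full column rank, it stops within $O(\kappa\log(2n\kappa/(\eps\delta)))$ sweeps with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Compute $A^Tb$ in one sweep. Then run CG simultaneously on $A^TAx=A^Tb$ and on $A^TAq=g$, freezing the second run if it terminates or breaks down. With $y=Aq$, we have $h=A^TAq$ and $\beta=q^TA^Tb$. After step $j$, stop if the first run has zero residual, or if $\|g-h\|\le\delta_j/2$ and the test in Step~4 holds. The first alternative occurs within $n$ steps and returns $\xs$. The second is reliable by the proof above. For full column rank, apply \eqref{eq:cg} to both runs on the event $\|g\|^2\le n/\delta$, and use $|h^Tf_j|\le(\|g\|+1)\|f_j\|$.
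\end{proof}

\subsection{A rigorous lagged-difference criterion}

The next criterion sees only iterates, as \eqref{eq:lise} does. Let $Mw=c$ be a consistent system with a solution $w_\star$, for example the augmented system used by GRAK. To test a point $w$, draw $g\sim N(0,I)$ and restart the method from $w_0=w+\rho g$, where $\rho=\eps/\delta$. Suppose that each step is the orthogonal projection onto the solution set of a subsystem. The subsystems may be chosen by any rule, and may depend on $g$. Put
\[
d_L=w_L-w,\qquad \Theta_L=\sum_{l<L}\|w_{l+1}-w_l\|^2,
\]
and accept $w$ as soon as
\begin{equation}\label{eq:lag}
\|d_L\|\le\eps/2\quad\text{and}\quad\big|\Theta_L+\|d_L\|^2-\rho^2\|g\|^2\big|\le\eps^2 .
\end{equation}

\begin{theorem}\label{thm:lag}
If $\|w-w_\star\|>\eps$, the probability that \eqref{eq:lag} holds for some $L$ is at most $\delta$. If $\|w-w_\star\|\le\delta\eps/12$, then with probability at least $1-10^{-6}$ it holds for every $L$ with $\|w_L-w_\star\|\le\eps/4$.
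\end{theorem}

\begin{proof}
Let $f=w-w_\star$. The Pythagorean theorem gives $\Theta_L=\|f+\rho g\|^2-\|f+d_L\|^2$, that is,
\[
\Theta_L+\|d_L\|^2-\rho^2\|g\|^2=2f^T(\rho g-d_L).
\]
With probability at least $1-\delta$ we have $|g^Tf|\ge\delta\|f\|$. If also $\|d_L\|\le\eps/2$, the right-hand side has modulus at least $\eps\|f\|$. This proves the first claim. For the second, $|g^Tf|\le5\|f\|$ except with probability $10^{-6}$. Then $\|d_L\|\le\eps/4+\eps/12$, and the modulus is at most $(10\rho+\eps)\delta\eps/12\le\eps^2$.
\end{proof}

Thus the lag need not be chosen in advance. It is the time that the method takes to undo the perturbation.

\section{A lower bound for rank-deficient systems}

If $A$ has a null vector, neither criterion of Section~3 is likely to stop, since the component of $g$ along that vector is never removed. In this section we show that the difficulty is inherent.

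Let $n=2k$ with $k\ge8$, and consider
\begin{equation}\label{eq:hard}
A(X,Y)=\begin{pmatrix}I&-X\\-Y&I\end{pmatrix},\qquad b=A(X,Y)z,\qquad
z=\frac1{\sqrt2}\begin{pmatrix}e_1\\e_1\end{pmatrix}+\begin{pmatrix}e_2\\0\end{pmatrix},
\end{equation}
where $X,Y\in\R^{k\times k}$. At $X=Y=e_1e_1^T$, the singular values are $2,1,\ldots,1,0$, the null space is spanned by $(e_1;e_1)$, and $\partial\det A/\partial X_{11}=-1$. Choose a neighborhood $\Omega$ of this point in which the largest $n-1$ singular values lie in $[0.9,2.1]$ and this derivative is nonzero. Then
\[
V=\{(X,Y)\in\Omega:\det A(X,Y)=0\}
\]
is an analytic hypersurface, on which $\operatorname{rank}(A)=n-1$ and $\kappa\le3$. On $V$, the vector $z-\xs$ is the projection of $z$ onto the null space. After shrinking $\Omega$, we therefore have
\begin{equation}\label{eq:jump}
\xs=z\ \text{ on }\Omega\setminus V,\qquad \|\xs-z\|\ge0.9\ \text{ and }\ \|\xs\|\le\|z\|=\sqrt2\ \text{ on }V .
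\end{equation}

Let $(v;u)$ be the first column of the adjugate of $A$, and let $(\lambda;\mu)^T$ be its first row. These vectors depend polynomially on $(X,Y)$. On $V$ they are right and left null vectors, so
\begin{equation}\label{eq:null}
v=Xu,\qquad u=Yv,\qquad \mu=X^T\lambda,\qquad\lambda=Y^T\mu .
\end{equation}
All four blocks are nonzero if $\Omega$ is small. By Jacobi's formula, the tangent space of $V$ is given by
\begin{equation}\label{eq:tan}
\langle\lambda u^T,\dot X\rangle+\langle\mu v^T,\dot Y\rangle=0 .
\end{equation}
For nonzero $\lambda,u\in\R^k$, define the $(2k-1)$-dimensional space
\[
T(\lambda,u)=\{\xi u^T+\lambda\zeta^T:\ \xi,\zeta\in\R^k\}.
\]
It is the tangent space at $\lambda u^T$ to the matrices of rank one. We need two lemmas. The first is a dimension count in the spirit of Terracini's lemma.

\begin{lemma}\label{lem:terr}
Let $j\ge1$ and $r=\lfloor j/2\rfloor+1$. Suppose that $\lambda_1,\ldots,\lambda_r$ are linearly independent, and that $u_1,\ldots,u_r$ are too. If a subspace $\mathcal L\subset\R^{k\times k}$ satisfies $\dim(\mathcal L\cap T(\lambda_i,u_i))\ge j$ for all $i$, then $\dim\mathcal L\ge j^2/4$.
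\end{lemma}

\begin{proof}
The space $N_i=\sum_{l\le i}T(\lambda_l,u_l)$ is the kernel of the quotient map
\[
\R^k\otimes\R^k\to\big(\R^k/\operatorname{span}\{\lambda_1,\ldots,\lambda_i\}\big)\otimes\big(\R^k/\operatorname{span}\{u_1,\ldots,u_i\}\big).
\]
The image of $T(\lambda_{i+1},u_{i+1})$ is a space of the same form, with dimension $2(k-i)-1$. Hence $T(\lambda_{i+1},u_{i+1})\cap N_i$ has dimension $2i$, and
\[
\dim(\mathcal L\cap N_{i+1})\ge\dim(\mathcal L\cap N_i)+j-2i .
\]
Summation gives $\dim\mathcal L\ge\sum_{i=0}^{r-1}(j-2i)\ge j^2/4$.
\end{proof}

The second lemma says that an algorithm with few sweeps cannot notice that its input lies on $V$.

\begin{lemma}\label{lem:stable}
Fix all the constants of a sweep algorithm with $S$ registers, and let $2PS\le k^2/16$. For almost every $\omega\in V$ the following holds. If the algorithm stops on the input $\omega$ within $P$ sweeps, then it takes the same branches on a neighborhood of $\omega$ in $\Omega$, and its output is continuous there.
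\end{lemma}

\begin{proof}
\emph{Step 1: generic points.} An \emph{expression} is a finite formula built from variables, rational numbers and the constants of the algorithm. It may use $+,-,\times$, division by nonzero quantities, and square roots of positive quantities. Each expression is analytic on an open domain, and its partial derivatives are expressions. Call $\omega\in V$ \emph{generic} if every expression in $(X,Y)$ that vanishes at $\omega$ vanishes on a neighborhood of $\omega$ in $V$. There are countably many expressions, and a nonzero analytic function on a connected manifold vanishes only on a null set. So almost every point of $V$ is generic. Fix a generic $\omega$ on which the algorithm stops within $P$ sweeps.

\emph{Step 2: the messages.} The upper half of the system \eqref{eq:hard} depends only on $X$, and the lower half only on $Y$. List the real numbers carried from one half to the other as $m_1,\ldots,m_C$, in order. Here $C\le2PS\le k^2/16$. Along the branches taken at $\omega$, we have
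\begin{equation}\label{eq:msg}
m_i=\varphi_i(X,m_1,\ldots,m_{i-1})\qquad\text{or}\qquad m_i=\varphi_i(Y,m_1,\ldots,m_{i-1}),
\end{equation}
according to the half that sends $m_i$, where $\varphi_i$ is an expression. If the argument of a square root vanishes at $\omega$, we replace the root by $0$ and count the argument among the quantities whose sign is tested.

The formulas \eqref{eq:msg} define analytic functions $m_i(X,Y)$ near $\omega$. There are finitely many tested quantities, and those that are nonzero at $\omega$ keep their signs nearby. It therefore suffices to prove the following for $0\le i\le C$.
\begin{itemize}
\item[$(D_i)$] If an expression in $(X,m_1,\ldots,m_i)$, or in $(Y,m_1,\ldots,m_i)$, vanishes at $\omega$, then it vanishes on a neighborhood of $\omega$ in $\Omega$.
\end{itemize}
Let $\mathcal L_X^i\subset\R^{k\times k}$ be spanned by the gradients $\partial_X\varphi_l$ of the upper messages with $l\le i$. These gradients are taken with the arguments $m_1,\ldots,m_{l-1}$ held fixed. Define $\mathcal L_Y^i$ in the same way from the lower messages. Both spaces depend on the point $(X,Y)$. We prove by induction on $i$ that
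\begin{itemize}
\item[(a)] $\dim\mathcal L_X^i$ and $\dim\mathcal L_Y^i$ are constant near $\omega$ in $\Omega$;
\item[(b)] $\dim(\mathcal L_X^i\cap T(\lambda,u))\le k/2$ and $\dim(\mathcal L_Y^i\cap T(\mu,v))\le k/2$ at $\omega$;
\item[(c)] $\lambda u^T\notin\mathcal L_X^i$ and $\mu v^T\notin\mathcal L_Y^i$ at $\omega$.
\end{itemize}
All three are trivial for $i=0$.

\emph{Step 3: (a) and (c) imply $(D_i)$.} Let $\Phi(X,Y)=(X,m_1,\ldots,m_i)$. By the triangular form of \eqref{eq:msg}, the kernel of $d\Phi$ is $\{0\}\times(\mathcal L_Y^i)^\perp$. By (a), $\Phi$ has constant rank near $\omega$. By (c) and \eqref{eq:tan}, its fiber through $\omega$ is transversal to $V$. The constant rank theorem and the implicit function theorem show that every fiber passing close to $\omega$ meets $V$ close to $\omega$.

An expression in $(X,m_1,\ldots,m_i)$ is constant on these fibers. If it vanishes at $\omega$, it vanishes on $V$ near $\omega$ by genericity, and hence on a full neighborhood. The case of $Y$ is symmetric. This proves $(D_i)$. Transversality also shows that the fiber through $\omega$ meets $V$ in a manifold $\mathcal M$, whose tangent space at $\omega$ is
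\[
\{0\}\times\mathcal K^\perp,\qquad \mathcal K=\mathcal L_Y^i+\operatorname{span}\{\mu v^T\}.
\]

\emph{Step 4: the null vectors move along $\mathcal M$.} Differentiating \eqref{eq:null} along $\mathcal M$, where $\dot X=0$, gives
\[
\dot v=X\dot u,\qquad \dot u=Y\dot v+\dot Yv,\qquad \dot\mu=X^T\dot\lambda,\qquad\dot\lambda=Y^T\dot\mu+\dot Y^T\mu .
\]
If $\dot u$ is a multiple of $u$, then $\dot Yv=0$. If $\dot\lambda$ is a multiple of $\lambda$, then $\dot Y^T\mu=0$. Together these two equations say that $\dot Y\perp T(\mu,v)$. Consider the map
\[
\Psi:\mathcal M\to\R\mathbb P^{k-1}\times\R\mathbb P^{k-1},\qquad \Psi=([\lambda],[u]).
\]
The kernel of $d\Psi$ at $\omega$ lies in $\mathcal K^\perp\cap T(\mu,v)^\perp$. By (b),
\begin{equation}\label{eq:rank}
\operatorname{rank}d\Psi\ge\dim T(\mu,v)-\dim(\mathcal K\cap T(\mu,v))\ge(2k-1)-\Big(\frac k2+1\Big)=\frac{3k}2-2 .
\end{equation}
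This bound persists near $\omega$, so each of the two components of $\Psi$ has rank at least $k/2-1$ there. Consequently, the points near $\omega$ at which $\lambda$, or $u$, lies in a given subspace of dimension at most $k/2-1$ form a closed, nowhere dense subset of $\mathcal M$. Choosing points one at a time, we obtain:
\begin{itemize}
\item[$(*)$] For $r\le k/2$, every neighborhood of $\omega$ in $\mathcal M$ contains $r$ points whose vectors $\lambda$ are linearly independent and whose vectors $u$ are linearly independent.
\end{itemize}

\emph{Step 5: the induction step.} Assume (a)--(c) for $i<C$. By symmetry, let $m_{i+1}$ be sent by the upper half. Then $\mathcal L_Y^{i+1}=\mathcal L_Y^i$, and only $\mathcal L=\mathcal L_X^{i+1}$ needs attention. The entries of its spanning matrices are expressions in $(X,m_1,\ldots,m_i)$. By $(D_i)$, the minors of this spanning set that vanish at $\omega$ vanish nearby, which gives (a). For the same reason, \emph{$\mathcal L$ is one fixed subspace along $\mathcal M$}.

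Suppose that (b) fails, so that $\dim(\mathcal L\cap T(\lambda,u))\ge j:=\lfloor k/2\rfloor+1$ at $\omega$. Since $\dim\mathcal L$ and $\dim T(\lambda,u)$ are constant, this condition amounts to the vanishing of certain minors. By genericity it holds on $V$ near $\omega$, and in particular on $\mathcal M$. As $\lfloor j/2\rfloor+1\le k/2$, property $(*)$ and Lemma~\ref{lem:terr} give $\dim\mathcal L\ge j^2/4>k^2/16\ge C$. This is impossible, so (b) holds.

Suppose that (c) fails, so that $\lambda u^T\in\mathcal L$ at $\omega$. Again by genericity, this holds on $\mathcal M$ near $\omega$. Differentiation gives $\dot\lambda u^T+\lambda\dot u^T\in\mathcal L\cap T(\lambda,u)$ for every tangent direction of $\mathcal M$. This matrix vanishes only if $\dot\lambda$ is a multiple of $\lambda$ and $\dot u$ is a multiple of $u$. By \eqref{eq:rank}, $\dim(\mathcal L\cap T(\lambda,u))\ge3k/2-2>k/2$, contrary to (b). So (c) holds, and the induction is complete.
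\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $n\ge16$ be even. Let a sweep algorithm with $S$ registers be $(1/4,1/10)$-reliable on consistent $n\times n$ systems. Suppose that it stops within $P$ sweeps, with probability at least $9/10$, on every such system with $\operatorname{rank}(A)=n-1$ and $\kappa\le3$. Then
\[
PS>n^2/128 .
\]
\end{theorem}

\begin{proof}
Suppose that $PS\le n^2/128$, that is, $2PS\le k^2/16$. For $\omega\in\Omega$, let $\mathcal E(\omega)$ be the event that the algorithm stops on the system \eqref{eq:hard} within $P$ sweeps and returns $x$ with $\|x-z\|>\|z\|/4$. Off $V$, such an output is wrong by \eqref{eq:jump}, so $\Pr\mathcal E(\omega)\le1/10$. On $V$, a correct output satisfies $\|x-z\|\ge0.9-\sqrt2/4>\sqrt2/4$, so $\Pr\mathcal E(\omega)\ge8/10$.

Draw $\omega$ from a probability distribution with a density on a compact part of $V$, independently of the constants of the algorithm. Let $\omega_\eta$ be obtained from $\omega$ by adding $\eta$ to $X_{11}$. The determinant is affine in $X_{11}$ with nonzero slope, so $\omega_\eta\in\Omega\setminus V$ for all small $\eta>0$. By Lemma~\ref{lem:stable} and Fubini's theorem, almost surely $\mathcal E(\omega)$ implies $\mathcal E(\omega_\eta)$ for all sufficiently small $\eta$. Fatou's lemma now gives
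\[
\tfrac8{10}\le\Pr\mathcal E(\omega)\le\liminf_{l\to\infty}\Pr\mathcal E(\omega_{1/l})\le\tfrac1{10},
\]
a contradiction.
\end{proof}

\begin{remark}
For $S=O(n)$, Theorem~\ref{thm:main} matches Corollary~\ref{cor:upper}. Up to a constant factor, the best reliable strategy is then to run CG until it terminates exactly. Yet by \eqref{eq:cg}, its iterate is accurate after $O(1)$ sweeps. Stopping within $O(\log n)$ sweeps, as is possible for full rank, requires $\Omega(n^2/\log n)$ registers.
\end{remark}

\begin{remark}
The proof uses only the number of real values exchanged between the two halves. It therefore covers any order of row access that passes from one half to the other at most $2P$ times. It also covers algorithms with unlimited memory that access $A$ through products with $A$ and $A^T$. Indeed, both halves can simulate such an algorithm by exchanging $n$ numbers for $b$ and $n$ numbers per product. Hence more than $n/64-1$ products are necessary.
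\end{remark}

\section{A lower bound with a prescribed rank tolerance}

In practice one may promise that $\sigma_{\min}\ge\tau$ for some tiny $\tau$. Every $x\in\mathcal R(A^T)$ then satisfies
\begin{equation}\label{eq:tol}
\|x-\xs\|\le\tau^{-2}\|A^T(b-Ax)\| .
\end{equation}
For $\|A\|\le2$, $\kappa\le3$ and constant $\eps$, the CG method with the test \eqref{eq:tol} stops after $O(\log(2/\tau))$ sweeps in exact arithmetic. We show that this dependence on $\tau$ is necessary, up to a factor $\log n$.

In this section the entries of the system are dyadic rationals. The algorithm carries $S$ \emph{bits} from one row to the next, has free random bits, and may compute arbitrary functions. The proof adapts the round-by-round analysis of pointer chasing \cite{NW} to products of matrices over $\mathbb F_2$.

Let $w\ge40$ be even and put $\gamma=2^{-w/20}$. Given a set $\mathcal X\subset\mathbb F_2^{w\times w}$, call $v\in\mathbb F_2^w$ \emph{good for $\mathcal X$} if, for $X$ uniform in $\mathcal X$,
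\[
\Pr(Xv\in E)\le\gamma\quad\text{for every }E\subset\mathbb F_2^w\text{ with }|E|\le2^{3w/4}.
\]

\begin{lemma}\label{lem:good}
If $|\mathcal X|\ge2^{w^2-w^2/20}$, then at most $2^{3w/4}$ vectors are not good for $\mathcal X$.
\end{lemma}

\begin{proof}
Suppose that the set $U$ of such vectors is larger, and choose a violating set $E_v$ for each $v\in U$. Let $F(X)$ be the fraction of $v\in U$ with $Xv\in E_v$. Its mean over $\mathcal X$ exceeds $\gamma$.

Now let $X$ be uniform among all matrices, and let $v_1,\ldots,v_r$ be independent and uniform in $U$, with $r=w/2$. Condition on $v_l$ and $Xv_l$ for $l<i$. The vector $v_i$ lies in the span of its predecessors with probability at most $2^{r-3w/4}=2^{-w/4}$. Otherwise $Xv_i$ is uniform, and it lies in $E_{v_i}$ with probability at most $2^{-w/4}$. Thus $\E F(X)^r\le2^{r(1-w/4)}$. By Jensen's inequality,
\[
2^{-rw/20}<2^{w^2/20}\,2^{r(1-w/4)},
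\]
which is false for $w\ge10$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $2\ell$ players hold independent uniform $0$--$1$ matrices $X_1,\ldots,X_\ell,Y_1,\ldots,Y_\ell$ of order $w$, and define the integer
\[
t=(Y_\ell\cdots Y_1e_1)^T(X_\ell\cdots X_1e_1).
\]
In each of $\ell-1$ rounds, the players speak in the order $X_\ell,Y_\ell,\ldots,X_1,Y_1$. Each message has $B$ bits and is a function of the speaker's matrix and the earlier messages. If $\ell B\le w^2/40$, then every function $Z$ of the messages with $|Z|\le1$ satisfies $|\E\,Z(-1)^t|\le7\ell\gamma$.
\end{lemma}

\begin{proof}
Work modulo $2$, and put $v_r=X_r\cdots X_1e_1$ and $u_r=Y_r\cdots Y_1e_1$. In round $r$, reveal $v_r$ and $u_r$ just before the holder of $X_r$ speaks. Every message and every revealed vector depends on one matrix and on the earlier history. Hence, given the history, the matrices are independent and uniform on certain sets $\mathcal X_j,\mathcal Y_j$.

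We claim that, with high probability, $v_{r-1}$ is good for $\mathcal X_r$ after $r-1$ rounds, and likewise $u_{r-1}$ for $\mathcal Y_r$. This is clear for $r=1$. Suppose it holds for some $r<\ell$, and consider the moment just before $v_r$ is revealed. The set $\mathcal X_r$ has not yet changed in this round, while the holder of $X_{r+1}$ has spoken $r$ times.

With the other matrices fixed, the history divides the values of $X_{r+1}$ into at most $2^{rB}$ classes. Except with probability $2^{-w}$, we therefore have
\[
|\mathcal X_{r+1}|\ge2^{w^2-rB-w}\ge2^{w^2-w^2/20}.
\]
By Lemma~\ref{lem:good}, the vectors that are not good for $\mathcal X_{r+1}$ then form a set of size at most $2^{3w/4}$, which is determined by the history. Since $v_{r-1}$ is good for $\mathcal X_r$, the vector $v_r=X_rv_{r-1}$ falls in that set with probability at most $\gamma$. The rest of the round does not change $\mathcal X_{r+1}$. The same argument applies to $u_r$. Altogether, the claim holds for $r=\ell$ except with probability $2\ell(\gamma+2^{-w})\le4\ell\gamma$.

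Fix a final history for which the claim holds. Then $v_\ell$ and $u_\ell$ are independent. In each of their distributions, the points of probability greater than $2^{-3w/4}$ have total mass at most $\gamma$. The remaining probabilities form a vector of Euclidean norm at most $2^{-3w/8}$. The matrix $((-1)^{u^Tv})_{u,v}$ has spectral norm $2^{w/2}$, as used in \cite{CG}. So the conditional mean of $(-1)^t$ has modulus at most $2\gamma+2^{-w/4}\le3\gamma$. The lemma follows.
\end{proof}

\begin{theorem}\label{thm:bits}
There is a constant $c>0$ such that the following holds for all large $n$, all $\tau\in(0,1)$ and all $S\ge\log n$. Let an algorithm with $S$ bits of memory be $(1/4,1/10)$-reliable on the consistent $n\times n$ systems whose nonzero singular values lie in $[\tau,2]$. Suppose that it stops within $P$ sweeps, with probability at least $9/10$, on those with $\operatorname{rank}(A)=n-1$ and $\kappa\le3$. Then
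\[
P\ge\ell:=\left\lfloor\min\left\{\frac{\log(1/\tau)}{7\log n},\ c\Big(\frac{n^2}{S\log n}\Big)^{1/4}\right\}\right\rfloor .
\]
\end{theorem}

\begin{proof}
Suppose that $P\le\ell-1$. Let $w$ be the largest even integer with $2\ell w+1\le n$, so that $w\ge n/(3\ell)\ge40$ for large $n$. Let $K$ be the power of two in $[20nw,40nw)$. Then $K\le n^3$. Take the matrices of Lemma~\ref{lem:chain} and put
\[
(C_1,\ldots,C_{2\ell})=(X_1,\ldots,X_\ell,Y_\ell^T,\ldots,Y_1^T).
\]
Thus $t=e_1^TC_{2\ell}\cdots C_1e_1$ lies in $\{0,\ldots,M-1\}$, where $M=w^{2\ell}$.

For $s\in\{0,\ldots,M-1\}$, let the rows of $A$ be the following linear forms in $\xi_0\in\R$ and $\xi_1,\ldots,\xi_{2\ell}\in\R^w$:
\[
\xi_1-K^{-1}C_1e_1\xi_0,\qquad \xi_j-K^{-1}C_j\xi_{j-1}\quad(2\le j\le2\ell),\qquad e_1^T\xi_{2\ell}-sK^{-2\ell}\xi_0 .
\]
Arrange the block rows in the speaking order of their players, put the last form after them, and pad with an identity block to order $n$. Let $b=Az$, where $z$ has the entry $1$ at $\xi_0$ and at one other coordinate, and is zero elsewhere.

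Dropping the terms that contain $K$ changes $A$ by at most $2w/K\le1/(10n)$ in norm. It leaves a matrix with singular values $\sqrt2,1,\ldots,1,0$. So the largest $n-1$ singular values of $A$ lie in $[0.9,1.6]$, and their product is less than $2$. Elimination gives $|\det A|=K^{-2\ell}|t-s|$. There are two cases.

If $s\ne t$, then $\sigma_{\min}\ge K^{-2\ell}/2\ge n^{-7\ell}\ge\tau$ and $\xs=z$. The $\xi_0$-entry of $\xs$ is $1$.

If $s=t$, then $\operatorname{rank}(A)=n-1$ and $\kappa\le3$. In the null vector with $\xi_0=1$, the other entries have total norm at most $2w/K\le0.01$. So the $\xi_0$-entry of $\xs$ has modulus at most $0.02$.

Say that a run \emph{accepts} if it stops within $P$ sweeps and the $\xi_0$-entry of its output is below $1/2$. A correct output has error at most $\sqrt2/4$. Hence a run accepts with probability at least $0.8$ if $s=t$, and at most $0.1$ otherwise. Run $R=\lceil6\ln(4M)\rceil$ independent copies during the same sweeps. By Hoeffding's inequality, their majority errs with probability at most $1/(4M)$.

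Now draw $s$ uniformly. Set $Z=(-1)^s$ if the majority accepts, and $Z=0$ otherwise. Then
\[
\E\,Z(-1)^t\ge\frac{3}{4M}-\frac1{4M}=\frac1{2M}.
\]
Fix $s$ and the random bits so that this inequality persists. The players can compute $Z$ by passing on the memory and the status of each copy, which takes $B=R(S+2)=O(\ell S\log n)$ bits per message.

Since $\ell^4S\log n\le c^4n^2$ and $w\ge n/(3\ell)$, we have $\ell B\le w^2/40$ when $c$ is small. Lemma~\ref{lem:chain} then gives $2^{w/20}\le14\ell w^{2\ell}$. But $S\ge\log n$ implies $\ell^2\log n\le c^2n$, and so $\ell\log n\le3c^2w$. For small $c$ these two inequalities are incompatible.
\end{proof}

\begin{remark}
Without a rank tolerance, and with $n^{1+o(1)}$ bits of memory, Theorem~\ref{thm:bits} gives $n^{1/4-o(1)}$ sweeps. The separation between solving and stopping is therefore not an artifact of real-number inputs.
\end{remark}

\section{Concluding Remarks}

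Whether a Kaczmarz-type method can cheaply recognize its own convergence depends on the rank of the matrix. For full column rank, the universal criterion sought in \cite{LW} exists, and its price is one auxiliary solve. With a single null vector, reliable stopping by a sweep algorithm with linear memory is as expensive as exact solution, even for well-conditioned matrices. A rank tolerance restores efficiency, at a cost that grows with its number of digits.

Several questions remain open. Our lower bounds do not cover unrestricted random access to rows, which would call for a general time--space lower bound. The exponent $1/4$ in Theorem~\ref{thm:bits} is probably not optimal. Finally, the criteria of Section~3 are analyzed in exact arithmetic, and we have not tested them numerically.

\end{document}
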